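\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\noindent{\bf\large Sharp lower bounds for probabilities of moderate deviations without a second moment}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}~~Let $S_n$ be the $n$th partial sum of i.i.d.\ centered random vectors in $\R^d$ that are not confined to a hyperplane and have a finite moment of order $p\in[1,2)$. Put $\Delta=d(1/p-1/2)$. We study how much of the Gaussian lower bound for moderate deviations survives when the variance may be infinite. If $p>2d/(d+1)$, we prove that the bound holds for every open set and every moderate speed, up to a factor $n^{-\Delta}$, at a set of times meeting a proportion at least $1-2\Delta$ of all logarithmic scales. Neither $\Delta$ nor $1-2\Delta$ can be improved in general. If $p<2d/(d+1)$, we construct a centered law with a finite $p$th moment such that $\PP(|S_n|\le n^{(1+\delta)/2})\le\exp(-n^{\delta})$ for some $\delta>0$ and all large $n$. The endpoint $p=2d/(d+1)$ is left open for $d\ge2$. On the line, Li, Miao, and Qi showed that a negative exponent for two-sided deviations at a speed $g(\log n)$, with $g$ nondecreasing, unbounded, and regularly varying, forces a finite variance. We show that the one-sided version of this statement holds for all centered laws if and only if $g(t)/\log t\to\infty$.

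\vskip 0.3cm

\noindent{\bf Running Head}:~~Lower bounds for moderate deviations

\section{Introduction}

We work with a sequence $\{X,X_n;\,n\ge1\}$ of independent and identically distributed (i.i.d.) random vectors in $\R^d$ and with the sums $S_n=X_1+\dots+X_n$. A \emph{speed} is a sequence $\{a_n\}$ with $a_n\to\infty$ and $a_n/n\to0$. We always write $b_n=\sqrt{na_n}$.

Suppose that $X$ is centered and has an exponential moment and a nonsingular covariance matrix $\Sigma$. The lower half of the classical moderate deviation principle (Dembo and Zeitouni [6, Theorem 3.7.1]) states that, for every speed and every open set $G$,
\begin{equation}\label{mdp}
\liminf_{n\to\infty}\frac{\log\PP(S_n/b_n\in G)}{a_n}\ge-\inf_{x\in G}\frac12\langle x,\Sigma^{-1}x\rangle .
\end{equation}
Chen [3], de Acosta [5], and Ledoux [10] extended the principle to Banach spaces, and Eichelsbacher and L\"owe [7] gave a necessary and sufficient condition for it on the line. In these results the linear functionals of $X$ have finite variances and $S_n/b_n$ is bounded in probability.

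Li, Miao, and Qi [11] considered $d=1$ and $a_n=g(\log n)$. Here $g$ belongs to the class $\mathcal V_\rho$ of nondecreasing unbounded functions $[0,\infty)\to[0,\infty)$ that are regularly varying with index $\rho\ge0$. For centered $X$ with variance $\sigma^2\in(0,\infty)$ and for $x>0$, their Theorem 2.1 gives
\[
\limsup_{n\to\infty}\frac{\log\PP(S_n>xb_n)}{a_n}=-\min\Big\{\frac{x^2}{2\sigma^2},\frac{\overline\lambda_1}{2^\rho}\Big\},
\qquad
\overline\lambda_1=-\limsup_{t\to\infty}\frac{\log(t^2\PP(X>t))}{g(\log t)},
\]
with companion formulas for the lower limit, the left tail, and $|S_n|$. Their Theorem 2.2 shows that
\begin{equation}\label{lmq}
\EE X^2=\infty\quad\mbox{implies}\quad\lim_{n\to\infty}\frac{\log\PP(|S_n|>xb_n)}{a_n}=0\quad\mbox{for all }x>0 .
\end{equation}

Formally, \eqref{lmq} is \eqref{mdp} with $\sigma^2=\infty$ and $G=\{|y|>x\}$. It is proved by symmetrization, which gives no information on where the deviation lands. We ask how far it extends to half-lines, to general open sets, and to random vectors.

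The difficulty is that a centered walk with infinite variance can be carried away by the mean of its truncated steps. This happens in the unfavorable fair games of Feller [8]; Kesten and Maller [9] characterized the walks on the line for which $\PP(S_n>0)\to0$. In one dimension the effect is limited by the theorems of Chung and Fuchs [4] and Spitzer [17]. For symmetric laws, positivity of the Fourier transform gives lower bounds on return probabilities in all dimensions; see Bendikov and Saloff-Coste [1], who also treat general groups. Related questions on last exit times and on the directions visited by a walk are studied by Sato and Watanabe [16] and by L\'opez Hern\'andez and Wade [12]. We know of no earlier polynomial lower bound for non-symmetric centered walks in dimension $d\ge2$ that assumes only a moment of order $p<2$.

We find that there is a critical moment, of order $2d/(d+1)$. A count of volumes explains this value. The region occupied by the walk at times of order $n$ grows at least like $n^{d/2}$. While the walk is unable to return to the origin, one direction grows linearly, and the volume grows at least like $n^{(d+1)/2}$. A finite $p$th moment limits the volume to $n^{d/p}$. The region need not be convex, so we carry out the count on the Fourier side.

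Section 2 states three theorems: a lower bound, examples showing that it is sharp, and the answer for half-lines. Section 3 contains four lemmas, and Sections 4, 5, and 6 prove the theorems in order. The main tools are a splitting of the law of $X$, Macbeath's inequality for sumsets on the torus, and a compactness argument with infinitely divisible laws.

\section{Statement of the main results}

We begin with some notation. The open Euclidean ball is $B(x,\epsilon)$, and $\vol$ is Lebesgue measure. We call $X$ \emph{full} if its law is not carried by a hyperplane. For centered full $X$, put
\[
I(x)=\sup_{u\in\R^d}\Big\{\langle u,x\rangle-\frac12\EE\langle u,X\rangle^2\Big\},
\]
where the expectation may be infinite. This is the rate function in \eqref{mdp} if $\EE|X|^2<\infty$. It vanishes identically if $\EE\langle u,X\rangle^2=\infty$ for all $u\ne0$. For $1\le p<2$, put
\[
\Delta=d\Big(\frac1p-\frac12\Big),\qquad\mbox{so that}\quad \Delta<\frac12\iff p>\frac{2d}{d+1}.
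\]
The \emph{proportion of scales} met by a set $\mathcal N$ of positive integers is
\[
\mathcal D(\mathcal N)=\lim_{L\to\infty}\liminf_{U\to\infty}\frac1U\vol\big\{u\in[0,U]:\ |u-\log n|\le L\mbox{ for some }n\in\mathcal N\big\}.
\]
Removing finitely many elements does not change $\mathcal D(\mathcal N)$. In particular, $\mathcal N$ is infinite if $\mathcal D(\mathcal N)>0$.

Our first theorem is the lower bound. It needs no symmetry, no regularity of the tails, and no tightness of $S_n/b_n$.

\begin{theorem}\label{T1}
Let $X$ be centered and full, with $\EE|X|^p<\infty$ for some $2d/(d+1)<p<2$.

{\bf (i)} For every speed $\{a_n\}$, every nonempty open $G\subseteq\R^d$, and every $\lambda>\inf_GI$,
\begin{equation}\label{main}
\mathcal D\Big(\big\{n:\ \PP(S_n/b_n\in G)\ge n^{-\Delta}e^{-\lambda a_n}\big\}\Big)\ge1-2\Delta>0 .
\end{equation}

{\bf (ii)} If $X$ takes values in $\Z^d$ and the differences of its possible values generate $\Z^d$, then
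\[
\limsup_{n\to\infty}n^{d/p}\,\PP(S_n=0)>0 .
\]
\end{theorem}

The second theorem shows that the proportion $1-2\Delta$ and the exponent $2d/(d+1)$ are the right ones. For $\delta>0$, write
\[
\mathcal E_\delta=\big\{n:\ \PP\big(|S_n|\le n^{(1+\delta)/2}\big)>\exp(-n^\delta)\big\}.
\]

\begin{theorem}\label{T2}
Let $1\le p<2$. Let $\mathcal C_p$ be the class of centered $\Z^d$-valued $X$ such that $\EE|X|^p<\infty$ and $\EE\langle u,X\rangle^2=\infty$ for all $u\ne0$.

{\bf (i)} If $p\ge2d/(d+1)$, then for every $\epsilon>0$ there are $X\in\mathcal C_p$ and $\delta>0$ with $\mathcal D(\mathcal E_\delta)\le1-2\Delta+\epsilon$.

{\bf (ii)} If $p<2d/(d+1)$, which requires $d\ge2$, then
\[
\delta_*(p)=1-\frac dp\,(2-p)^{1/d}\Big(\frac{2(p-1)}{d-1}\Big)^{(d-1)/d}
\]
is positive, and for every $0<\delta<\delta_*(p)$ there is $X\in\mathcal C_p$ for which $\mathcal E_\delta$ is finite.
\end{theorem}

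If $G$ is bounded and $a_n=o(n^\delta)$, then all large elements of the set in \eqref{main} belong to $\mathcal E_\delta$. Hence the two theorems have the following consequence.

\begin{corollary}
Let $1\le p<2$ and $a_n=g(\log n)$, where $g\in\mathcal V_\rho$ and $g(t)/t\to\infty$. If $p>2d/(d+1)$, then
\begin{equation}\label{cor}
\limsup_{n\to\infty}\frac{\log\PP(S_n/b_n\in G)}{a_n}\ge-\inf_{x\in G}I(x)
\end{equation}
for every centered full $X$ with $\EE|X|^p<\infty$ and every nonempty open $G$. If $p<2d/(d+1)$, there is such an $X$ for which $I\equiv0$ but the left side of \eqref{cor} is $-\infty$ for every bounded $G$.
\end{corollary}

\begin{remark}
The exponent $\Delta$ in \eqref{main} cannot be lowered. Let the coordinates of $X$ be independent and symmetric $\alpha$-stable, with $p<\alpha<2$. Then $I\equiv0$, and $S_n/n^{1/\alpha}$ has a fixed bounded density. So $\PP(S_n/b_n\in G)\le Ca_n^{d/2}n^{-d(1/\alpha-1/2)}$ for bounded $G$. Now take $a_n=\log n$, $\lambda$ small, and $\alpha$ close to $p$. Also, by Theorem \ref{T2}, there is no $p<2$ for which the upper limit in \eqref{cor} can be replaced by a lower limit.
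\end{remark}

\begin{remark}
For $d=1$, \eqref{cor} also holds at the endpoint $p=1$. Indeed, the centered walk $T_n$ of Lemma \ref{L1} is recurrent [4], so $\PP(|T_n|\le1)\ge n^{-2}$ infinitely often, and that lemma applies. For $d\ge2$ we have not decided whether \eqref{cor} holds at $p=2d/(d+1)$. We also do not claim that $\delta_*(p)$ is optimal.
\end{remark}

The last theorem determines when the absolute value can be removed from the upper limit in \eqref{lmq}.

\begin{theorem}\label{T3}
Let $d=1$, $g\in\mathcal V_\rho$, $a_n=g(\log n)$, and $\gamma=\limsup_{t\to\infty}(\log t)/g(t)\in[0,\infty]$.

{\bf (i)} If $\EE X=0$ and $\EE X^2=\infty$, then
\[
\limsup_{n\to\infty}\frac{\log\PP(S_n>xb_n)}{a_n}\ge-\gamma\quad\mbox{for all }x>0 .
\]

{\bf (ii)} For every $0<\kappa<\gamma$ there is $X$ with $\EE X=0$, $\EE X^2=\infty$, and
\[
\lim_{n\to\infty}\frac{\log\PP(S_n>xb_n)}{a_n}=-\kappa\quad\mbox{for all }x>0 .
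\]
Hence a negative upper limit in {\rm(i)} forces a finite variance, for all centered laws, if and only if $g(t)/\log t\to\infty$.
\end{theorem}

\begin{remark}
At the speed $\log\log n$ of the law of the iterated logarithm, $\gamma=1$. There the one-sided converse fails, but an exponent below $-1$ still forces a finite variance.
\end{remark}

\section{Preliminary lemmas}

The letters $c$ and $C$ denote positive constants whose values may change. For a random vector $W$, we write $T_n$ for the sum of $n$ independent copies of $W$.

The first lemma reduces lower bounds for $S_n$ to lower bounds for the return of another centered walk. It refines the conditioning on small summands used in [11]: here both parts of the law are exactly centered.

\begin{lemma}\label{L1}
Let $X$ be centered and full. Let $\{a_n\}$ be a speed, $x\in\R^d$, $\lambda>I(x)$, and $\epsilon>0$. There are $M,c>0$ and a centered random vector $W$, with $|W|\le|X|$ and with $W=X$ on $\{|X|>M\}$, such that for all large $n$ and all Borel sets $F$,
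\begin{equation}\label{split}
\PP\big(S_n\in F+b_nB(x,\epsilon)\big)\ge e^{-\lambda a_n}\big(\PP(T_n\in F)-e^{-cn}\big).
\end{equation}
If $X$ satisfies the lattice condition of Theorem \ref{T1}\,{\rm(ii)}, then $W$ can be chosen so that, for every $R>0$, some $c_R>0$, and all large $n$,
\begin{equation}\label{split2}
\PP(S_n=0)\ge c_Rn^{-d/2}\big(\PP(|T_n|\le R\sqrt n)-e^{-cn}\big).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~Put $\Gamma_M=\EE(XX^{\mathsf T};|X|\le M)$ and $\mu_M=\EE(X;|X|\le M)$. Then $\mu_M\to0$. Fix $M_0$ such that $\Gamma_{M_0}$ is nonsingular. For $M\ge M_0$, the quantity
\[
I_M=\tfrac12\langle x,\Gamma_M^{-1}x\rangle=\max_u\big\{\langle u,x\rangle-\tfrac12\langle u,\Gamma_Mu\rangle\big\}
\]
is nonincreasing in $M$, and the maximizers stay bounded. A limit point $u$ of the maximizers satisfies $\lim I_M\le\langle u,x\rangle-\frac12\langle u,\Gamma_{M'}u\rangle$ for every $M'$. Hence $\lim I_M\le I(x)$.

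We may therefore choose $0<\eta<1/8$, and then any sufficiently large $M$, so that
\[
(1-4\eta)^{-3}I_M<\lambda,\qquad M_0|\Gamma_{M_0}^{-1}\mu_M|\le\eta,\qquad\PP(|X|>M)\le\eta .
\]
Define
\[
h(y)=(1-\eta)\Big(\ind\{|y|\le M\}-\langle y,\Gamma_{M_0}^{-1}\mu_M\rangle\ind\{|y|\le M_0\}\Big).
\]
Then $(1-\eta)^2\ind\{|y|\le M\}\le h(y)\le\ind\{|y|\le M\}$, $\EE Xh(X)=0$, and $\EE h(X)\ge1-3\eta$.

On an enlarged space, let $\xi\in\{0,1\}$ satisfy $\PP(\xi=1\mid X)=h(X)$, and put $W=(1-\xi)X$. Let $Y$ have the law of $X$ given $\xi=1$. Both $W$ and $Y$ are centered. Moreover, $Y$ is bounded and its covariance matrix is at least $(1-\eta)^2\Gamma_M$.

Take independent copies $(X_i,\xi_i,W_i)$, with $T_n=\sum_{i\le n}W_i$. Given $(\xi_i,W_i)_{i\le n}$, the difference $S_n-T_n$ is distributed as a sum $Y_1+\dots+Y_k$ of $k=\sum_{i\le n}\xi_i$ independent copies of $Y$. Outside an event of probability at most $e^{-cn}$, we have $(1-4\eta)n\le k\le n$. Apply \eqref{mdp} to $Y$ along an arbitrary sequence $k=k_n$ in this range, with speed $b_n^2/k_n\le a_n/(1-4\eta)$. We get, for all large $n$,
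\[
\min_{(1-4\eta)n\le k\le n}\PP\big(Y_1+\dots+Y_k\in b_nB(x,\epsilon)\big)\ge e^{-\lambda a_n}.
\]
This proves \eqref{split}.

In the lattice case, take $M$ so large that the differences of the possible values of $Y$ generate $\Z^d$. The local central limit theorem [18, Section 7] gives $\PP(Y_1+\dots+Y_k=y)\ge c_Rn^{-d/2}$ for large $n$, for $n/2\le k\le n$, and for $y\in\Z^d$ with $|y|\le R\sqrt n$. This proves \eqref{split2}.~$\Box$

\vskip 0.2cm

The next lemma says that sublevel sets of slow growth are essentially convex. This principle is familiar in additive combinatorics (see Tao [19]), and the reduction modulo a lattice in the proof follows an idea of Ruzsa [14]. We use Macbeath's inequality [13]: nonempty compact subsets $F,F'$ of $\R^d/\Z^d$ satisfy $m(F+F')\ge\min\{1,m(F)+m(F')\}$, where $m$ is the Haar probability measure.

\begin{lemma}\label{L2}
Let $d<D<d+1$. Let $\omega:\R^d\to[0,\infty)$ be continuous, even, and subadditive, with $\omega(0)=0$. Suppose that the sets $\Omega(s)=\{\omega\le s\}$ are bounded and that
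\[
\vol\Omega(s)\le(2s)^D\vol\Omega(1)\quad\mbox{for all }s\ge1 .
\]
Then there is an invertible matrix $A$ such that $\vol\Omega(1)\le2^d|\det A|$ and
\[
\omega(A\theta)\le C(1+|\theta|)\ \mbox{ for all }\theta,\qquad\omega(A\theta)\ge c|\theta|^{d+1-D}\ \mbox{ for }|\theta|\ge C .
\]
The constants $c$ and $C$ depend only on $d$ and $D$.
\end{lemma}

\noindent{\it Proof}~~The set $\Omega(1)$ is a compact neighborhood of $0$. Choose the columns of $A$ in $\Omega(1)$ so as to maximize $|\det A|$. After a linear change of variables, $A$ is the identity. Then $\Omega(1)$ contains the standard basis, and by Cramer's rule it lies in $Q=[-1,1]^d$. Thus $V=\vol\Omega(1)\le2^d$, and $\omega(z)\le\sum_i|z_i|$ for $z\in\Z^d$.

Let $\pi$ be the projection onto $\R^d/\Z^d$. Let $F_k$ be the $k$-fold sumset of $\Omega(1)$, so that $F_k\subseteq\Omega(k)\cap kQ$. Since $m(\pi F_1)\ge2^{-d}V$, Macbeath's inequality gives $m(\pi F_k)\ge\min\{1,k2^{-d}V\}$. The set $F_k+\{1,\dots,k\}^d$ lies in $\Omega((d+1)k)$ and has at least $k^d$ points above each point of $\pi F_k$. Therefore
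\[
k^d\min\{1,k2^{-d}V\}\le(2(d+1)k)^DV .
\]
Fix $k=k(d,D)$ with $2^{-d}k^{d+1}>(2(d+1)k)^D$. Then $k2^{-d}V>1$. So the compact set $\pi F_k$ has full measure and is the whole torus. Every $\theta$ can now be written as $y+z$ with $y\in F_k$ and $z\in\Z^d$. This gives $\omega(\theta)\le k+d(|\theta|_\infty+k)$, which is the upper bound.

Next let $\ell=|\theta|_\infty>1$, so that $\omega(\theta)>1$. The cubes $i\theta+(0,\ell)^d$, for integers $0\le i\le\ell/\omega(\theta)$, are disjoint. By the upper bound they lie in $\Omega(C\ell)$. Hence $\ell^{d+1}/\omega(\theta)\le2^d(2C\ell)^D$, which is the lower bound.~$\Box$

\vskip 0.2cm

For a random vector $W$, define
\[
\psi(\theta)=1-\EE e^{i\langle\theta,W\rangle},\qquad\omega(\theta)=\max\{|\psi(\theta)|^{1/2},|\theta|\},\qquad v(s)=\vol\{\omega\le s\}.
\]
The function $\omega$ is continuous and even. It is also subadditive, by the following classical argument. For $\zeta=e^{i\langle\theta,W\rangle}$ and $\zeta'=e^{i\langle\theta',W\rangle}$ we have
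\[
1-\zeta\zeta'=(1-\zeta)+(1-\zeta')-(1-\zeta)(1-\zeta'),\qquad\EE|1-\zeta|^2\le2|\psi(\theta)|.
\]
The Cauchy--Schwarz inequality then gives $|\psi(\theta+\theta')|^{1/2}\le|\psi(\theta)|^{1/2}+|\psi(\theta')|^{1/2}$.

The following lemma is the main step. It assumes no moments.

\begin{lemma}\label{L3}
Let $d<D<d+1$. There is $L=L(d,D)$ with the following property. If $W$ is a random vector in $\R^d$, $N\ge L$, and
\begin{equation}\label{growth}
v(sN^{-1/2})\le(2s)^Dv(N^{-1/2})\quad\mbox{for all }s\ge1,
\end{equation}
then there is an integer $n\in[N/L,LN]$ such that
\begin{equation}\label{return}
\PP(|T_n|\le L\sqrt N)\ge L^{-1}N^{d/2}v(N^{-1/2}).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~The conclusion becomes weaker as $L$ increases. So it suffices to take a sequence of pairs $(W,N)$, indexed by $j$, with $N\to\infty$ and \eqref{growth}, and to find one $L$ that works along a subsequence. We often omit the index $j$. All constants below are independent of $j$.

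\vskip 0.1cm
{\bf Step 1: Rescaling.} Let $A$ be given by Lemma \ref{L2} for the function $\sqrt N\omega$. Put
\[
\psi_j(\theta)=N\psi(A\theta),\qquad q_j(\theta)=N|A\theta|^2,\qquad\omega_j=\max\{|\psi_j|,q_j\}^{1/2}.
\]
Then
\begin{equation}\label{bounds}
\omega_j(\theta)\le C(1+|\theta|),\qquad\omega_j(\theta)\ge c|\theta|^{d+1-D}\ \ (|\theta|\ge C),\qquad\vol\{\omega_j\le s\}\le Cs^D\ \ (s\ge1).
\end{equation}
Let $\tau$ be geometric on $\{0,1,\dots\}$ with mean $N$, and let $Z$ be a standard normal vector. Take them independent of each other and of the walk. The law $\nu_j$ of $A^{\mathsf T}(T_\tau+\sqrt NZ)$ has Fourier transform
\[
\hat\nu_j=\frac{e^{-q_j/2}}{1+\psi_j}.
\]
Since $\mathrm{Re}\,\psi_j\ge0$, we have $|\hat\nu_j|\le\min\{1,\omega_j^{-2}\}$. Fix an integer $K$ with $2K(d+1-D)>d+1$. By \eqref{bounds} and Fourier inversion, for $k\ge K$ the measure $\nu_j^{*k}$ has a density $u_{j,k}$ that is bounded and Lipschitz, uniformly in $j$.

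\vskip 0.1cm
{\bf Step 2: A limit.} Let $\Pi_j$ be $N$ times the law of $A^{\mathsf T}W$. Then $\psi_j(\theta)=\int(1-e^{i\langle\theta,y\rangle})\Pi_j(dy)$. Averaging $\mathrm{Re}\,\psi_j$ over $[-1,1]^d$, and then evaluating $\mathrm{Im}\,\psi_j$ at the basis vectors, we get from \eqref{bounds}
\[
\int\min\{|y|^2,1\}\,\Pi_j(dy)\le C,\qquad\Big|\int_{|y|\le1}y\,\Pi_j(dy)\Big|\le C .
\]
Put
\[
\chi_j=\Pi_j(|y|>1),\qquad\psi_j^0(\theta)=\int_{|y|\le1}(1-e^{i\langle\theta,y\rangle})\Pi_j(dy).
\]
Then $|\psi_j-\psi_j^0|\le2\chi_j\le C$. The gradients of $\psi_j^0$ at $0$ and its second derivatives are bounded uniformly in $j$. So along a subsequence $\chi_j\to\chi$, $q_j\to q$, and $\psi_j^0\to\psi^0$ locally uniformly. By L\'evy's continuity theorem, $e^{-t\psi^0}$ is the Fourier transform of an infinitely divisible law $\mu_t$ for each $t>0$. Let $\Phi$ be the possibly degenerate normal law with transform $e^{-q/2}$.

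Let $\nu_j^0\le\nu_j$ be the part of $\nu_j$ coming from the event that $|A^{\mathsf T}W_i|\le1$ for all $i\le\tau$. Its transform is $e^{-q_j/2}/(1+\chi_j+\psi_j^0)$. Hence $\nu_j^0$ converges weakly to the nonzero measure
\[
\nu=\int_0^\infty e^{-(1+\chi)t}\,\mu_t*\Phi\;dt .
\]
In particular,
\begin{equation}\label{port}
\liminf_{j\to\infty}\nu_j^{*k}(O)\ge\nu^{*k}(O)\quad\mbox{for all open }O\mbox{ and all }k\ge0 .
\end{equation}

\vskip 0.1cm
{\bf Step 3: The limit is not carried by a half-space.} Suppose that $\nu\{y:\langle e,y\rangle<0\}=0$ for some unit vector $e$. Then, for some $t>0$, the projection of $\mu_t*\Phi$ on $e$ is an infinitely divisible law on $[0,\infty)$. Such a law has no normal part, and its L\'evy measure integrates $\min\{y,1\}$ (Sato [15, Theorem 24.11]). Hence $q(e)=0$ and $|\psi^0(se)|\le C(1+|s|)$ for all real $s$.

Fix $\ell\ge1$. For large $j$, it follows that $\omega_j(se)\le C\ell$ for $|s|\le\ell^2$, where $C$ does not depend on $\ell$. By subadditivity and the first bound in \eqref{bounds}, the cylinder
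\[
\{se+\theta:\ |s|\le\ell^2,\ \theta\perp e,\ |\theta|\le\ell\}
\]
lies in $\{\omega_j\le C\ell\}$. Its volume is $c\ell^{d+1}$. Since $D<d+1$, this contradicts the last bound in \eqref{bounds} for large $\ell$.

So no such $e$ exists. A proper convex cone lies in a closed half-space. Therefore every point of $\R^d$ is a nonnegative linear combination of points in the support of $\nu$.

\vskip 0.1cm
{\bf Step 4: The density at the origin.} Choose an open ball $O$ with $\nu^{*K}(O)>0$. By \eqref{port}, $u_{j,K}\ge c$ at some point of $O$ for all large $j$. Pass to a subsequence on which these points converge. The Lipschitz bound then gives $u_{j,K}\ge c$ on a fixed ball $B(x_0,2\epsilon)$. By convolution, for every $l\ge2$ there is $c_l>0$ such that
\[
u_{j,lK}\ge c_l\quad\mbox{on }B(lx_0,l\epsilon).
\]
By Step 3, $-x_0$ is a finite sum $\sum_i\alpha_iy_i$ with $\alpha_i\ge0$ and $y_i$ in the support of $\nu$. Fix $l\ge2$ with $l\epsilon>\sum_i|y_i|$, and put $l'=\sum_i\lceil l\alpha_i\rceil$. The point $\sum_i\lceil l\alpha_i\rceil y_i$ belongs to the support of $\nu^{*l'}$ and to $B(-lx_0,l\epsilon)$. With $k=lK+l'>K$, \eqref{port} gives, for large $j$,
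\begin{equation}\label{origin}
u_{j,k}(0)\ge c_l\,\nu_j^{*l'}\big(B(-lx_0,l\epsilon)\big)\ge c .
\end{equation}
From now on $k$ is fixed.

\vskip 0.1cm
{\bf Step 5: Removing the smoothing.} Let $\tau_i$ be the sum of $i$ independent copies of $\tau$. Put
\[
w=N^{d/2}|\det A|\ge2^{-d}N^{d/2}v(N^{-1/2}).
\]
Computing the density of $T_{\tau_i}+\sqrt{iN}Z$ in two ways gives, for $i\ge K$,
\[
\EE\exp\Big(-\frac{|T_{\tau_i}-y|^2}{2iN}\Big)=(2\pi i)^{d/2}\,w\,u_{j,i}(A^{\mathsf T}y).
\]
Since the densities are bounded,
\begin{equation}\label{conc}
\sup_y\PP(|T_{\tau_i}-y|\le\sqrt N)\le Cw\quad\mbox{for }i=k-1,\,k,\,k+1 .
\end{equation}
By \eqref{origin}, $\EE\exp(-|T_{\tau_k}|^2/(2kN))\ge2c_0w$ for some $c_0>0$. Cover space by a grid of balls of radius $\sqrt N$. By \eqref{conc}, the region $|T_{\tau_k}|>R\sqrt N$ contributes at most $c_0w$ to this expectation when $R$ is a large constant. Thus
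\[
\PP(|T_{\tau_k}|\le R\sqrt N)\ge c_0w,\qquad\PP(|T_{\tau_{k\pm1}}|\le R\sqrt N)\le C_Rw .
\]
The negative binomial probabilities satisfy
\[
\PP(\tau_k=n)=\frac{n+k-1}{(k-1)(N+1)}\,\PP(\tau_{k-1}=n)=\frac{k(N+1)}{n+k}\,\PP(\tau_{k+1}=n).
\]
Let $N\ge L\ge1$. The first ratio is at most $2/L$ for $n<N/L$, and the second is at most $2k/L$ for $n>LN$. For a sufficiently large constant $L$, it follows that
\[
\PP\big(N/L\le\tau_k\le LN,\ |T_{\tau_k}|\le R\sqrt N\big)\ge c_0w/2 .
\]
Since $\tau_k$ is independent of the walk, some $n\in[N/L,LN]$ satisfies $\PP(|T_n|\le R\sqrt N)\ge c_0w/2$. Enlarging $L$ gives \eqref{return}.~$\Box$

\vskip 0.2cm

The last lemma counts the scales at which \eqref{growth} holds. They are chosen as records, in the manner of P\'olya peaks.

\begin{lemma}\label{L4}
Let $W$ be centered, with $\EE|W|^p<\infty$ for some $2d/(d+1)<p<2$. For every $\epsilon>0$ there is $R<\infty$ such that
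\[
\mathcal D\Big(\big\{n:\ \PP(|T_n|\le R\sqrt n)\ge n^{-\Delta}/R\big\}\Big)\ge1-2\Delta-\epsilon .
\]
\end{lemma}

\noindent{\it Proof}~~Since $|e^{it}-1-it|\le2|t|^p$ and $\EE W=0$, we have $|\psi(\theta)|\le C|\theta|^p$. Hence
\begin{equation}\label{vlow}
v(s)\ge cs^{2d/p}=cs^{d+2\Delta}\quad\mbox{for }0<s\le1 .
\end{equation}
For all $s>0$ we also have $v(s)\le Cs^d$, because $\omega(\theta)\ge|\theta|$, and $v(2s)\ge2^dv(s)$, because $\omega(2\theta)\le2\omega(\theta)$.

Choose $D\in(d+2\Delta,d+1)$ with $2\Delta/(D-d)\le2\Delta+\epsilon$. Put $z_k=2^{kD}v(2^{-k})$ for $k\in\Z$. Then
\[
\sup_{k\le0}z_k<\infty,\qquad z_k\le2^{D-d}z_{k-1},\qquad z_k\ge c\,2^{k(D-d-2\Delta)}\ \ (k\ge0).
\]
Call $k\ge1$ a \emph{record} if $z_k>\sup_{l<k}z_l$. The running supremum changes only at records, and each time by a factor of at most $2^{D-d}$. So the number of records in $[1,K]$ is at least
\[
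K\,\frac{D-d-2\Delta}{D-d}-C\ge K(1-2\Delta-\epsilon)-C .
\]
If $k$ is a record, then $v(2^{l-k})\le2^{lD}v(2^{-k})$ for all integers $l\ge0$. Since $v$ is nondecreasing, \eqref{growth} holds with $N=4^k$. For each large record $k$, Lemma \ref{L3} and \eqref{vlow} give an $n\in[N/L,LN]$ with
\[
\PP(|T_n|\le L^{3/2}\sqrt n)\ge cN^{-\Delta}\ge cL^{-\Delta}n^{-\Delta}.
\]
Every point of $[k\log4,(k+1)\log4]$ lies within $\log(4L)$ of $\log n$. The assertion follows.~$\Box$

\section{Proof of Theorem 2.1}

{\bf (i)} Choose $x\in G$, $\lambda'$, and $\epsilon>0$ such that $I(x)<\lambda'<\lambda$ and $B(x,2\epsilon)\subseteq G$. Let $W$ be given by Lemma \ref{L1} for $x$, $\lambda'$, and $\epsilon$. It is centered and has a finite $p$th moment.

Given $\epsilon'>0$, Lemma \ref{L4} provides $R$ and a set $\mathcal N$ with $\mathcal D(\mathcal N)\ge1-2\Delta-\epsilon'$ on which $\PP(|T_n|\le R\sqrt n)\ge n^{-\Delta}/R$. Take $F=\{|y|\le R\sqrt n\}$. Since $a_n\to\infty$, we have $F+b_nB(x,\epsilon)\subseteq b_nG$ for large $n$. By \eqref{split}, all large $n\in\mathcal N$ satisfy
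\[
\PP(S_n/b_n\in G)\ge e^{-\lambda'a_n}\big(n^{-\Delta}/R-e^{-cn}\big)\ge n^{-\Delta}e^{-\lambda a_n}.
\]
Letting $\epsilon'\searrow0$ proves \eqref{main}.

{\bf (ii)} Combine \eqref{split2} with Lemma \ref{L4}, taking $\epsilon<1-2\Delta$. For infinitely many $n$ we get $\PP(S_n=0)\ge cn^{-d/2-\Delta}=cn^{-d/p}$.~$\Box$

\section{Proof of Theorem 2.2}

Both parts use one construction. The coordinates take turns at keeping the walk away from the origin.

\vskip 0.1cm
{\bf The law.} Fix $\alpha\in(p,2)$ and $r>1$. Put
\[
t_j=\lceil\exp(r^j)\rceil,\qquad\beta=(2-\alpha)r^{-d}+2(\alpha-1).
\]
Extend the standard basis $e_1,\dots,e_d$ periodically by $e_{j+d}=e_j$. Choose $j_0$ so large that $t_j$ is strictly increasing for $j\ge j_0$ and $\sum_{j\ge j_0}(t_j^{-\alpha}+t_j^{1-\alpha})<1$. Define
\[
\PP(X=t_je_j)=t_j^{-\alpha}\ \ (j\ge j_0),\qquad
\PP(X=-e_i)=\sum_{j\ge j_0:\,e_j=e_i}t_j^{1-\alpha}\ \ (1\le i\le d),
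\]
and put the remaining mass at $0$. This law is centered. Since $p<\alpha<2$, it belongs to $\mathcal C_p$.

\vskip 0.1cm
{\bf The basic estimate.} We claim that, for large $j$ and $n\le t_j^\alpha/8$,
\begin{equation}\label{window}
\PP\big(|S_n|\le\tfrac12nt_j^{1-\alpha}\big)\le2\exp\big(-cnt_j^{-\beta}\big).
\end{equation}
Put $\xi_i=\langle X_i,e_j\rangle$ and $m_j=\EE(\xi_1;\xi_1\ge t_j)$. For large $j$ we have $t_j^{1-\alpha}\le m_j\le2t_j^{1-\alpha}$. Write
\[
\langle S_n,e_j\rangle=U+J-nm_j,\qquad
U=\sum_{i\le n}\big(\xi_i\ind\{\xi_i<t_j\}+m_j\big),\qquad J=\sum_{i\le n}\xi_i\ind\{\xi_i\ge t_j\}.
\]
Either $J=0$ or $J\ge t_j$, while $nm_j\le t_j/4$. In both cases $|J-nm_j|\ge nt_j^{1-\alpha}$. So the event in \eqref{window} implies $|U|\ge\frac12nt_j^{1-\alpha}$.

For large $j$, the summands of $U$ are centered, are bounded by $2t_{j-d}$, and have variance at most $2t_{j-d}^{2-\alpha}$. Since $t_{j-d}t_j^{1-\alpha}\le t_{j-d}^{2-\alpha}$, Bernstein's inequality gives
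\[
\PP\big(|U|\ge\tfrac12nt_j^{1-\alpha}\big)\le2\exp\big(-cn\,t_j^{2-2\alpha}\,t_{j-d}^{\alpha-2}\big).
\]
Now $t_{j-d}\le2t_j^{r^{-d}}$, and \eqref{window} follows.

Let $0<\delta<\delta'<1$, and suppose that $t_j^{\beta/(1-\delta')}\le n\le t_j^\alpha/8$. Then $nt_j^{-\beta}\ge n^{\delta'}$. Since $\beta\ge2(\alpha-1)$, also $nt_j^{1-\alpha}\ge n^{(1+\delta')/2}$. By \eqref{window}, $n\notin\mathcal E_\delta$ if $j$ is large. Hence, for large $j$,
\begin{equation}\label{intervals}
n\notin\mathcal E_\delta\quad\mbox{whenever}\quad\frac{\beta r^j}{1-\delta'}+C\le\log n\le\alpha r^j-C .
\end{equation}

\vskip 0.1cm
{\bf (i)} The gap between the intervals in \eqref{intervals} with indices $j-1$ and $j$ has length at most $r^{j-1}(r\beta/(1-\delta')-\alpha)^++2C$. Summing the gaps and taking $U=\alpha r^j$ in the definition of $\mathcal D$, we obtain
\[
\mathcal D(\mathcal E_\delta)\le\frac{\big(r\beta/(1-\delta')-\alpha\big)^+}{\alpha(r-1)} .
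\]
As a function of $r$, the product $r\beta$ has value $\alpha$ and derivative $\alpha-d(2-\alpha)$ at $r=1$. Let $\delta'\searrow0$, then $r\searrow1$, then $\alpha\searrow p$. The bound tends to $1-d(2-p)/p=1-2\Delta$. This proves (i).

\vskip 0.1cm
{\bf (ii)} The inequality of arithmetic and geometric means gives
\[
d\,(2-p)^{1/d}\Big(\frac{2(p-1)}{d-1}\Big)^{(d-1)/d}\le(2-p)+2(p-1)=p,
\]
with equality only for $p=2d/(d+1)$. Thus $\delta_*(p)>0$. Given $\delta<\delta'<\delta_*(p)$, choose $\alpha\in(p,2d/(d+1))$ with $\delta'<\delta_*(\alpha)$, and take
\[
r=\Big(\frac{(d-1)(2-\alpha)}{2(\alpha-1)}\Big)^{1/d}>1 .
\]
Then $r\beta/\alpha=1-\delta_*(\alpha)<1-\delta'$. So consecutive intervals in \eqref{intervals} overlap for large $j$, and $\mathcal E_\delta$ is finite.~$\Box$

\section{Proof of Theorem 2.3}

{\bf (i)} Here $I\equiv0$. Fix $\lambda>0$. Apply Lemma \ref{L1} at the point $x+1$, with $\epsilon=1$ and $F=[0,\infty)$. For large $n$ this gives
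\[
\PP(S_n>xb_n)\ge e^{-\lambda a_n}\big(\PP(T_n\ge0)-e^{-cn}\big).
\]
The variable $W$ is centered, and it is nondegenerate because $X$ is unbounded. For such a walk, $\sum_n\PP(T_n>0)/n=\infty$ (Spitzer [17]). Hence $\PP(T_n\ge0)\ge(\log n)^{-1-\lambda}$ for infinitely many $n$. The upper limit in (i) is therefore at least $-\lambda-(1+\lambda)\gamma$. Let $\lambda\searrow0$.

\vskip 0.1cm
{\bf (ii)} We use a law of the type considered by Feller [8]. Put $h(u)=\exp(-\kappa g(u+))$. This function is right-continuous and decreases to $0$, and $\log h(u)\sim-\kappa g(u)$. Since $\kappa<\gamma$, we have $uh(u)\ge1$ for arbitrarily large $u$. By monotonicity, $\int_0^\infty h=\infty$. Hence
\[
H(t)=\exp\Big(-\int_0^{\log t}h(u)\,du\Big),\qquad t\ge1,
\]
is slowly varying and decreases to $0$. Let $Y\ge1$ satisfy $\PP(Y>t)=H(t)h(\log t)/t$ for $t\ge1$. Then $\EE(Y-t)^+=H(t)$. In particular $\EE Y=2$, and $\EE Y^2\ge\sup_ttH(t)=\infty$. Put $X=Y-2$ and $X_i=Y_i-2$.

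By Karamata's theorem [2, Proposition 1.5.8],
\[
\EE\min\{Y,t\}^2\le1+2\int_1^tH(s)\,ds\le CtH(t).
\]
For $m\ge1$, let $t=t(m)$ be the solution of $t/H(t)=m$. Then $\log t\sim\log m$ as $m\to\infty$, and
\begin{equation}\label{trunc}
\EE\big(\min\{Y,t\}-2\big)=-\frac tm,\qquad\mathrm{Var}\big(\min\{Y,t\}\big)\le\frac{Ct^2}m,\qquad\PP(Y>t)=\frac{h(\log t)}m .
\end{equation}
If $\log m\sim\log n$, the regular variation of $g$ gives $\log h(\log t)\sim-\kappa a_n$.

{\bf The upper bound.} Take $m=n/a_n^2$. By \eqref{trunc} and Bernstein's inequality,
\[
\PP(S_n>0)\le n\PP(Y>t)+\PP\Big(\sum_{i\le n}\big(\min\{Y_i,t\}-2\big)>0\Big)\le a_n^2h(\log t)+e^{-ca_n^2}=e^{-(\kappa+o(1))a_n}.
\]

{\bf The lower bound.} Take $m=Kn$, where $K$ is a large constant. By \eqref{trunc} and Chebyshev's inequality, with probability at least $1/2$ we have both $\max_{2\le i\le n}Y_i\le t$ and $\sum_{i=2}^nX_i\ge-t/2$. The $n$ events on which exactly one specified $Y_i$ exceeds $t$ are disjoint. Therefore
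\[
\PP(S_n>t/2-2)\ge\frac n2\,\PP(Y>t)=\frac{h(\log t)}{2K}=e^{-(\kappa+o(1))a_n}.
\]
Since $t=n^{1+o(1)}$ and $b_n=n^{1/2+o(1)}$, we have $t/2-2>xb_n$ for large $n$. This proves (ii).

Finally, $\gamma=0$ if and only if $g(t)/\log t\to\infty$, so the last assertion follows from (i) and (ii).~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}
\item Bendikov, A., Saloff-Coste, L.: Random walks driven by low moment measures. Ann. Probab. {\bf 40}, 2539--2588 (2012).

\item Bingham, N. H., Goldie, C. M., Teugels, J. L.: Regular Variation. Cambridge Univ. Press (1987).

\item Chen, X.: Probabilities of moderate deviations for B-valued independent random vectors. Chinese J. Contemp. Math. {\bf 11}, 381--393 (1990).

\item Chung, K. L., Fuchs, W. H. J.: On the distribution of values of sums of random variables. Mem. Amer. Math. Soc. {\bf 6}, 1--12 (1951).

\item de Acosta, A.: Moderate deviations and associated Laplace approximations for sums of independent random vectors. Trans. Amer. Math. Soc. {\bf 329}, 357--375 (1992).

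\item Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd ed. Springer, New York (1998).

\item Eichelsbacher, P., L\"owe, M.: Moderate deviations for i.i.d. random variables. ESAIM Probab. Stat. {\bf 7}, 209--218 (2003).

\item Feller, W.: Note on the law of large numbers and ``fair'' games. Ann. Math. Statist. {\bf 16}, 301--304 (1945).

\item Kesten, H., Maller, R. A.: Infinite limits and infinite limit points of random walks and trimmed sums. Ann. Probab. {\bf 22}, 1473--1513 (1994).

\item Ledoux, M.: Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 28}, 267--280 (1992).

\item Li, D., Miao, Y., Qi, Y.: Some results on probabilities of moderate deviations. arXiv preprint (2022).

\item L\'opez Hern\'andez, A., Wade, A. R.: Angular asymptotics for random walks. arXiv:2003.08108 (2020).

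\item Macbeath, A. M.: On measure of sum sets. II. The sum-theorem for the torus. Proc. Cambridge Philos. Soc. {\bf 49}, 40--43 (1953).

\item Ruzsa, I. Z.: The Brunn--Minkowski inequality and nonconvex sets. Geom. Dedicata {\bf 67}, 337--348 (1997).

\item Sato, K.: L\'evy Processes and Infinitely Divisible Distributions. Cambridge Univ. Press (1999).

\item Sato, K., Watanabe, T.: Moments of last exit times for L\'evy processes. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 40}, 207--225 (2004).

\item Spitzer, F.: A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc. {\bf 82}, 323--339 (1956).

\item Spitzer, F.: Principles of Random Walk, 2nd ed. Springer, New York (1976).

\item Tao, T.: Inverse theorems for sets and measures of polynomial growth. Q. J. Math. {\bf 68}, 13--57 (2017).
\end{enumerate}

\end{document}
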